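# A quadruplet determines almost every smooth weighted network model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a row-column exchangeable matrix is specified by the laws of all its finite submatrices. We prove that for almost every smooth graphon on the unit square, the law of one $2\times2$ submatrix, or quadruplet, is enough. Uniqueness holds among all dissociated exchangeable matrices, with no condition on the smoothness, rank or latent dimension of the competing model. For latent variables on a closed manifold of dimension $d$, a fixed motif with $4d$ edges is enough, whereas motifs with fewer than $d$ edges are not. Exceptions cannot be avoided: some analytic graphon of rank three is determined by no finite submatrix. The results carry over to Poisson weights, for which identifiability by a quadruplet was known for product graphons. Quadruplet $U$-statistics therefore give consistent estimators of the entire model and consistent tests for network comparison.

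**Keywords:** row-column exchangeability, graphon, identifiability, $U$-statistics, network inference.

## 1. Introduction

**RCE matrices.** A weighted bipartite network is recorded in a matrix whose rows and columns stand for the two kinds of nodes. An infinite random matrix $V$ is *row-column exchangeable* (RCE) when separate permutations of its rows and columns leave its law unchanged. It is *dissociated* when submatrices with no row and no column in common are independent. By Aldous (1981, Proposition 3.3), the dissociated RCE matrices are, in law, those of the form
$$V_{ij}=v(s_i,t_j,\zeta_{ij}),\tag{1}$$
where $v$ is measurable and all the arguments are independent and uniform on $[0,1]$.

Many network models start from a matrix of means $W_{ij}=w(\xi_i,\eta_j)$, where $w$ is called a graphon. The observed weights are then drawn from a known family, such as the Poisson laws. The law of $W$ characterises $w$ up to relabelling of the latent variables (Borgs, Chayes and Lovász, 2010; Vershik, 2023). These uniqueness theorems use submatrices of every size.

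**Identifiability by a quadruplet.** Le Minh (2021) developed inference for RCE matrices from averages over their $2\times2$ submatrices, called quadruplet $U$-statistics. The limits of these statistics depend only on the law of one quadruplet. Section 3.1 of that paper shows that this law identifies the bipartite expected degree distribution (BEDD) model, in which $w(x,y)=\lambda f(x)g(y)$, when the weights are Poisson. The proof relies on the factorisation of moments.

This raises the question of what quadruplets miss when the graphon is not a product. One could expect them to miss a great deal. Each node appears in only two entries of a quadruplet, so even the third moment of the degrees has no evident expression in terms of its law.

**Finite marginals.** Allman, Matias and Rhodes (2011) asked how many nodes are needed to characterise a network model. They showed that three nodes identify a parametric weighted block model with distinct parameters. A binary model with $q$ blocks is determined among all binary graphon models by $4q^2-q$ nodes (Grzesik, Král' and Pikhurko, 2023). Beyond block models, the graphons determined by finitely many binary motifs form a meagre set (Lovász and Szegedy, 2011), although analytic examples exist (Zhang, 2026).

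For continuous latent variables, Franguridi and Moon (2025) identify additive two-way models. Newman (2026) gives conditions under which three or four coordinates determine an exchangeable *sequence*, and shows that two do not suffice for non-degenerate scalar exponential mixtures. We know of no earlier result showing that a subnetwork of fixed size determines a typical smooth graphon.

**Contribution.** We show that quadruplets almost always miss nothing. We also show that, for latent variables of dimension $d$, the number of edges required lies between $d$ and $4d$. The main difficulty is that the competing matrix (1) is only measurable. Its latent geometry has to be built from the law of one motif.

Several tools are borrowed. Conditioning on extreme values recalls identification at infinity (Chamberlain, 1986) and anchor words (Arora, Ge and Moitra, 2012). The meaning of "almost every" and the parameter counts follow the literature on Takens' theorem (Sauer, Yorke and Casdagli, 1991; Barański, Gutman and Śpiewak, 2020). The lower bound adapts a dimension argument of Bernstein (1972). The exceptional graphon uses a device from the study of higher-order autocorrelations (see Jaming and Kolountzakis, 2003).

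**Outline.** Section 2 states the theorems and deduces them from results proved in the appendices. Section 3 treats weighted networks, estimation and network comparison. Section 4 discusses the scope of the results.

## 2. Main result

### 2.1. Framework

The latent space $X$ is either $[0,1]$, with $d=1$, or a closed manifold (smooth, compact, without boundary) of dimension $d\ge1$ in a Euclidean space. A *smooth graphon* is a function $w\in C^\infty(X\times X)$. Let $\mu,\nu$ be probability measures on $X$ with densities and full support. We set
$$W_{ij}=w(\xi_i,\eta_j),$$
where the $\xi_i\sim\mu$ and $\eta_j\sim\nu$ are independent.

**Definition 2.1.** A *motif* is a finite set $H\subset\mathbb N^2$, whose elements are called edges. Write $W_H=(W_{ij})_{(i,j)\in H}$. The matrix $W$ is *determined by* $H$ if every dissociated RCE matrix $V$ with $V_H\overset{\mathcal D}=W_H$ satisfies $V\overset{\mathcal D}=W$.

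Write $*=d+1$. Our motif consists of a path, one further row and one further column:
$$\Pi_d=\{(i,i):i\le d\}\cup\{(i,i+1):i<d\},$$
$$H_d=\Pi_d\cup\{(*,j):j\le d\}\cup\{(i,*):i\le d\}\cup\{(*,*)\}.$$
It has $4d$ edges, and $H_1$ is the quadruplet.

**Definition 2.2.** A *probe of order $k$* is a finite family $(\phi_l)$ of smooth graphons whose linear combinations can have arbitrary Taylor expansions of order $k$ at any $k$ distinct points. A set $\mathcal N$ of smooth graphons is *thin* if there is a $k$ such that
$$\Big\{\theta: w_0+\sum_l\theta_l\phi_l\in\mathcal N\Big\}$$
is Lebesgue-null for every probe of order $k$ and every smooth $w_0$. A property holds for *almost every* smooth graphon if it holds outside countably many thin sets.

The monomials up to a high enough degree form a probe, and so do their products with a fixed positive function. Our exceptional sets are contained in countable unions of closed thin sets, so they are also meagre. By Fubini's theorem, they have probability zero under a Gaussian process with squared exponential covariance and any smooth mean. Indeed, such a process is its mean plus a fixed positive function times a power series with independent Gaussian coefficients.

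### 2.2. Theorems

**Theorem 2.3 (Main theorem).** *Let $X=[0,1]$ and let $\mu,\nu$ be uniform. For almost every smooth graphon, $W$ is determined by the quadruplet.*

No smaller submatrix can work. If $w$ depends on $y$, drawing the column variables afresh in each row changes the law of the matrix but not the law of a row.

**Theorem 2.4.** *Let $X$ be a closed manifold of dimension $d$. For every $w$ outside a thin set, and for all $\mu,\nu$, the matrix $W$ is determined by $H_d$.*

The number of edges in Theorem 2.4 is optimal up to the factor 4.

**Theorem 2.5.** *Let $X=\mathbb R^d/\mathbb Z^d$ and let $\nu$ be uniform. The following holds for Lebesgue-almost every trigonometric polynomial $w$ of high enough degree, and for all large $n$. Almost every positive trigonometric density $\mu$ of degree at most $n$ in each variable belongs to a continuum of such densities whose matrices have pairwise distinct laws, but the same law on every motif with fewer than $d$ edges.*

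The words "almost every" cannot be removed from Theorem 2.3, even if larger motifs are allowed.

**Theorem 2.6.** *There is a positive analytic graphon of rank three on $[0,1]^2$ such that, for uniform $\mu,\nu$, no motif determines $W$.*

### 2.3. Anchors

An entry close to the maximum of $w$ reveals the latent positions of its row and its column. These two nodes can then serve to locate the others.

**Definition 2.7.** An *anchor* is a list $x_1,\dots,x_d,y_1,\dots,y_d$ of points of $X$ such that:

1. $(x_1,y_1)$ is the only pair at which $w$ equals $w(x_1,y_1)$;
2. for $i<d$, $y_{i+1}$ is the only solution $y$ of $w(x_i,y)=w(x_i,y_{i+1})$;
3. for $i<d$, $x_{i+1}$ is the only solution $x$ of $w(x,y_{i+1})=w(x_{i+1},y_{i+1})$.

With an anchor we associate the maps
$$a(x)=(w(x,y_j))_{j\le d},\qquad b(y)=(w(x_i,y))_{i\le d},\qquad \Theta(x,y)=(a(x),b(y),w(x,y)).$$

Consider a matrix of the form
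$$V_{ij}=w(A_{ij},B_{ij}),\qquad (A_{ij},B_{ij})=(A,B)(s_i,t_j,\zeta_{ij}),\tag{2}$$
where $A,B$ take values in $X$, and $(s_i),(t_j),(\zeta_{ij})$ are independent i.i.d. families on standard probability spaces. It is *adapted* to an anchor if, almost surely, $a(A)$ is a function of $s$ alone and $b(B)$ is a function of $t$ alone. The matrix $W$ is adapted to every anchor.

We use three conditions on $w$. In the first, $r=4d+1$.

**(C1)** There are no points $x_i,x_i',y_j,y_j'$, $1\le i,j\le r$, such that the sets $\{x_i,x'_i\}$ are pairwise disjoint, the sets $\{y_j,y_j'\}$ are pairwise disjoint, and for all $i,j$,
$$(x_i,y_j)\ne(x_i',y_j'),\qquad w(x_i,y_j)=w(x_i',y_j').$$

**(C2)** For any $d$ distinct points $y_j$, the Jacobian determinant of $x\mapsto(w(x,y_j))_j$ is non-zero almost everywhere. The same holds with $x$ and $y$ exchanged.

**(C3)** For any $d+1$ distinct points $y_j$, the map $x\mapsto(w(x,y_j))_j$ is injective on a set of full measure. The same holds with $x$ and $y$ exchanged.

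**Proposition 2.8.** *Assume (C1) and (C2), and let two anchors be given.*

1. *For each anchor, almost every $(x,y)$ is the only preimage of $\Theta(x,y)$. For fixed $w$, the law of $W_{H_d}$ determines $\mu$ and $\nu$.*
2. *Every dissociated RCE matrix $V$ with $V_{H_d}\overset{\mathcal D}=W_{H_d}$ has the law of a matrix (2) that is adapted to both anchors and satisfies $(A,B)\sim\mu\otimes\nu$.*

**Proposition 2.9.** *Outside a thin set, (C1)–(C3) hold, together with the following.*

1. *If $X$ is a closed manifold, there are two anchors whose $2d$ row points are distinct and whose $2d$ column points are distinct.*
2. *If $X=[0,1]$, then $w$ has a unique maximiser $(x^+,y^+)$ and a unique minimiser $(x^-,y^-)$.*

On the square, the maximum and the minimum can lie on the same side, and this can persist under perturbation. That case needs a separate argument.

**Proposition 2.10.** *The following holds for almost every smooth graphon on $[0,1]^2$. Suppose that $x^+=x^-$ and that $\mu,\nu$ are uniform. If $A$ is a function of $s$ alone in Proposition 2.8(2), applied to these two anchors, then $B$ is almost surely a function of $t$ alone.*

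These propositions are proved in Appendices A, B and C respectively.

### 2.4. Proof of Theorem 2.3

Let $V$ be a dissociated RCE matrix with the same quadruplet law as $W$. By Proposition 2.9, $(x^+,y^+)$ and $(x^-,y^-)$ are distinct anchors. Transposing if necessary, assume that $y^+\ne y^-$. Write $V$ as in Proposition 2.8.

The pair $(w(A,y^+),w(A,y^-))$ is a function of $s$, and $A\sim\mu$. By (C3), $A$ is a function of $s$.

If $x^+\ne x^-$, the same argument shows that $B$ is a function of $t$. If $x^+=x^-$, this follows from Proposition 2.10.

Hence $V_{ij}=w(A(s_i),B(t_j))$ with $A\sim\mu$ and $B\sim\nu$, so $V\overset{\mathcal D}=W$. ∎

### 2.5. Proof of Theorem 2.4

Apply Proposition 2.8 to the anchors of Proposition 2.9(1). Together they contain at least $d+1$ distinct column points and $d+1$ distinct row points. By (C3), $A$ is a function of $s$ and $B$ is a function of $t$, and we conclude as above. The thin set of Proposition 2.9 does not depend on $\mu$ or $\nu$. ∎

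### 2.6. Proof of Theorem 2.5

The trigonometric polynomials of high enough degree are spanned by a probe. For almost every such $w$, Propositions 2.9 and 2.8(1) therefore show that distinct densities give distinct laws of $W$.

Let $H$ have $e<d$ edges, $p$ rows and $q$ columns. If $\mu$ has density $f$, the law of $W_H$ is the image of the density $f(x_1)\cdots f(x_p)$ on $[0,1]^{d(p+q)}$ under a fixed trigonometric polynomial map into $\mathbb R^e$. By Lemma D.1, these laws lie in a vector space of dimension $O(n^e)$.

Up to relabelling, there are finitely many such motifs. The list of their laws is thus a polynomial function of $f$, with values in a space of dimension $O(n^{d-1})$. The positive densities form an open subset of an affine space of dimension $(2n+1)^d-1$, which is larger when $n$ is large.

A polynomial map has its maximal rank on an open set of full measure. By the constant rank theorem, the fibre through any point of this set contains a curve. ∎

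### 2.7. Proof of Theorem 2.6

On $\mathbb R/2\pi\mathbb Z$, take $w(x,y)=2+\cos(x-y)$. Let $\nu$ be uniform, and let $\mu$ have density
$$f(x)=1+\sum_{j\ge1}4^{-j!}\cos(j!\,x)$$
with respect to $\nu$. This density is positive and analytic. Composing $w$ with the quantile functions of $\mu$ and $\nu$ gives an analytic graphon of rank three on $[0,1]^2$, with uniform latent variables and the same matrix law.

Fix $p\ge1$ and put $J=p+1$. Let $\tilde f$ be obtained by changing the sign of the $J$-th term of the series.

The law of the first $p$ rows of $W$ depends only on the law of $(\xi_i-\xi_1)_{i\le p}$. The Fourier coefficients of the latter are the products $\prod_{i\le p}\hat f(m_i)$ with $\sum_i m_i=0$. In a non-zero product, each $m_i$ is $0$ or some $\pm j!$. Let $c_j$ be the number of occurrences of $j!$ minus the number of occurrences of $-j!$. Then
$$\sum_j c_j\,j!=0,\qquad \sum_j|c_j|\le p.$$
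The largest $j$ with $c_j\ne0$, if there is one, satisfies $j!\le p\,(j-1)!$, so $j\le p$. Hence $c_J=0$, and $\pm J!$ occurs an even number of times. Thus $f$ and $\tilde f$ give the same law to the first $p$ rows.

The full matrix determines
$$\cos(\xi_i-\xi_{i'})=\lim_n\frac2n\sum_{j\le n}(W_{ij}-2)(W_{i'j}-2),$$
so it determines the points $\xi_i$ up to a rotation and a reflection. It therefore determines $\cos(J!\,\xi_1-\xi_2-\dots-\xi_{J!+1})$. The expectation of this variable is $\hat f(J!)\hat f(1)^{J!}\neq0$, which changes sign under $\tilde f$. The two matrices have different laws. ∎

## 3. Applications

### 3.1. Weighted networks

The *Poisson network with intensity* $V\ge0$ has entries $Y_{ij}$ that are, given $V$, independent and Poisson with means $V_{ij}$. Since $v$ may depend on $\zeta$ in (1), this class includes zero-inflated, negative binomial and Poisson log-normal models.

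**Corollary 3.1.** *Let $W\ge0$ be bounded and determined by $H$. Let $V\ge0$ be a dissociated RCE matrix. If the Poisson networks with intensities $V$ and $W$ have the same law on $H$, then they have the same law, and $V\overset{\mathcal D}=W$.*

*Proof.* The mixed factorial moments of the weights on $H$ are the mixed moments of the intensities on $H$. A compactly supported law is determined by its moments, so $V_H\overset{\mathcal D}=W_H$. ∎

As in Le Minh (2021), the Poisson laws can be replaced by any family in which each power of the mean has a non-negative unbiased estimator.

For monotone graphons, no exceptional set is needed. The next result covers all continuous graphons that increase strictly in both variables. It also covers BEDD graphons with continuous, strictly increasing $f$ and $g$.

**Proposition 3.2.** *Let $w$ be continuous on $[0,1]^2$, with a unique maximiser $(x_1,y_1)$. If $w(\cdot,y_1)$ and $w(x_1,\cdot)$ are injective, then $W$ is determined by the quadruplet.*

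*Proof.* Lemma A.2, with $\mathcal S=\Theta([0,1]^2)$, writes any competing matrix in the form (2) with $A=a^{-1}(\bar a)$ and $B=b^{-1}(\bar b)$. These are a row variable and a column variable. By Lemma A.1, $\Theta(A,B)$ has the law of $\Theta(\xi_1,\eta_1)$. Since $\Theta$ is injective, $(A,B)\sim\mu\otimes\nu$. ∎

### 3.2. Estimation

Suppose that $m$ rows and $n$ columns of a dissociated count network are observed. Let $P$ be its quadruplet law, seen as an element of $\ell^2(\mathbb N^4)$. Let $\hat P$ be the empirical law of all its ordered quadruplets. Each coordinate of $\hat P$ is a quadruplet $U$-statistic.

Two quadruplets are independent unless they share a node, which happens for a proportion at most $4/m+4/n$ of the pairs. Each covariance term in $\ell^2$ is at most 1. Hence
$$\mathbb E\|\hat P-P\|_2^2\le \frac4m+\frac4n.\tag{3}$$

**Proposition 3.3.** *Observe a Poisson network whose intensity $W$ takes values in $[0,K]$ and is determined by the quadruplet. Among measurable graphons with values in $[0,K]$, let $\hat w$ minimise, up to $o(1)$, the $\ell^2$ distance from its Poisson quadruplet law to $\hat P$. As $m,n\to\infty$, the law of the matrix generated by $\hat w$ converges weakly to the law of $W$, in probability.*

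*Proof.* Exchangeability and dissociation are preserved by weak limits. So the laws of dissociated RCE matrices with entries in $[0,K]$ form a compact set. The Poisson quadruplet law is a continuous function on this set. By Corollary 3.1, it equals $P$ only at the law of $W$. By (3), its value at $\hat w$ tends to $P$ in probability, and compactness gives the result. ∎

In particular, the density of every fixed motif, however large, can be estimated consistently from quadruplets alone.

### 3.3. Network comparison

Consider two independent dissociated count networks, of sizes $m_1\times n_1$ and $m_2\times n_2$. Reject the hypothesis that they follow the same model when
$$\|\hat P_1-\hat P_2\|_2^2>\frac4\alpha\Big(\frac1{m_1}+\frac1{n_1}+\frac1{m_2}+\frac1{n_2}\Big).$$
By (3) and Markov's inequality, this test has level at most $\alpha$ at all sample sizes. As the four sizes grow, its power tends to 1 whenever $P_1\ne P_2$.

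Suppose now that the first network is Poisson, with a positive graphon satisfying the conclusion of Theorem 2.3. By Corollary 3.1, the test is consistent against every different Poisson network with dissociated intensity.

## 4. Discussion

**Matrices that are not dissociated.** Two disjoint copies of $H_d$ determine $W$ among all RCE matrices. Indeed, a general RCE matrix is a mixture of dissociated ones, so it has a random motif law $Q$. If $P$ is the law of $W_{H_d}$ and $\mathbb E[Q\otimes Q]=P\otimes P$, then $Q=P$ almost surely. Theorems 2.3 and 2.4 then apply to each component.

**Binary networks.** Corollary 3.1 does not cover Bernoulli weights. In that case, a motif law consists of finitely many numbers and does not give the law of $W_H$.

**Open questions.** The best constant between $d$ and $4d$ is not known, and we have not treated latent spaces with boundary when $d\ge2$. Proposition 3.3 gives no rate of convergence. Our proofs condition on rare events, so larger motifs may remain preferable in finite samples.

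## Appendix A. Representation of a competing matrix

Fix an anchor. For a matrix $V$, put
$$E_\varepsilon=\{|V_{ij}-w(x_i,y_j)|<\varepsilon\text{ for all }(i,j)\in\Pi_d\},\qquad \Xi=\big((V_{*j})_{j\le d},(V_{i*})_{i\le d},V_{**}\big).$$
Both depend only on $V_{H_d}$. For $V=W$, the event $E_\varepsilon$ has positive probability because $\mu,\nu$ have full support. The first two lemmas use only the continuity of $w$.

**Lemma A.1.** *Let $V$ be adapted to the anchor. On $E_\varepsilon$, uniformly as $\varepsilon\to0$, we have $A_{ij}\to x_i$ for $i\le d$, $j\le *$, and $B_{ij}\to y_j$ for $i\le *$, $j\le d$. If every $E_\varepsilon$ has positive probability, the law of $\Xi$ given $E_\varepsilon$ converges weakly to the law of $\Theta(A,B)$.*

*Proof.* Almost surely, $a(A_{ij})$ does not depend on $j$ and $b(B_{ij})$ does not depend on $i$. These constraints define a compact set of families of points. For the first claim, it therefore suffices to consider a family in this set whose entries on $\Pi_d$ are exactly those of the anchor.

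We have $(A_{11},B_{11})=(x_1,y_1)$. The constraints give $w(A_{1j},y_1)=w(x_1,y_1)$, so $A_{1j}=x_1$ for all $j$. Likewise $B_{i1}=y_1$ for all $i$.

Suppose that $i<d$ and $A_{ij}=x_i$ for all $j$. Then $w(x_i,B_{i,i+1})=w(x_i,y_{i+1})$. By the constraints, this equation holds for every $B_{i',i+1}$, so all these points equal $y_{i+1}$. The same reasoning on the edge $(i+1,i+1)$ gives $A_{i+1,j}=x_{i+1}$ for all $j$. The first claim follows by induction.

Consequently, on $E_\varepsilon$ and for $j\le d$,
$$V_{*j}=w(A_{*j},y_j)+o(1)=w(A_{**},y_j)+o(1),$$
and similarly for $V_{i*}$. Thus $\Xi=\Theta(A_{**},B_{**})+o(1)$, and $(A_{**},B_{**})$ is independent of $E_\varepsilon$. ∎

**Lemma A.2.** *Let $V$ be given by (1), with $V_{H_d}\overset{\mathcal D}=W_{H_d}$. Let $\mathcal S$ be a Borel set containing $\Theta(\xi_1,\eta_1)$ almost surely. One can adjoin a random vector $\bar a$ to $s$ and a random vector $\bar b$ to $t$, with $(s,\bar a)$, $(t,\bar b)$ and $\zeta$ independent, so that*
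$$(\bar a,\bar b,v(s,t,\zeta))\in\mathcal S\quad\text{almost surely.}$$

*Proof.* We may assume that $v$ takes values in a compact interval $I$. Let $\Lambda$ be the weakly compact set of laws on $[0,1]\times I^d$ with uniform first marginal. For $\lambda,\kappa\in\Lambda$, let $Q(\lambda,\kappa)$ be the law of $(\bar a,\bar b,v(s,t,\zeta))$ when $(s,\bar a)\sim\lambda$, $(t,\bar b)\sim\kappa$ and $\zeta$ are independent.

The map $Q$ is weakly continuous. This is clear when $v$ is continuous. In general, Lusin's theorem gives a continuous function equal to $v$ outside a set of measure $\delta$. Substituting it changes $Q$ by at most $\delta$ in total variation, uniformly on $\Lambda^2$.

Condition on the variables $s_i,t_j,\zeta_{ij}$ with $i,j\le d$, which determine $E_\varepsilon$. The conditional law of $\Xi$ is $Q(\lambda,\kappa)$, where $\lambda$ and $\kappa$ are the conditional laws of $(s_*,(V_{*j})_{j\le d})$ and $(t_*,(V_{i*})_{i\le d})$. Hence the law of $\Xi$ given $E_\varepsilon$ is $\int Q\,d\pi_\varepsilon$ for some probability $\pi_\varepsilon$ on $\Lambda^2$.

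This conditional law is the same for $V$ and $W$. Let $\pi$ be a limit point of $\pi_\varepsilon$ as $\varepsilon\to0$. By Lemma A.1 applied to $W$, the measure $\int Q\,d\pi$ is the law of $\Theta(\xi_1,\eta_1)$. So $Q(\lambda,\kappa)(\mathcal S)=1$ for $\pi$-almost every $(\lambda,\kappa)$, and we choose one such pair. ∎

**Lemma A.3.** *Assume (C1). Let $s,t$ be independent, and let $\alpha(s),\alpha'(s),\beta(t),\beta'(t)$ be points of $X$ with atomless laws. Almost surely,*
$$w(\alpha,\beta)=w(\alpha',\beta')\ \Longrightarrow\ (\alpha,\beta)=(\alpha',\beta').$$

*Proof.* Suppose that the implication fails on a set $F$ of probability $\rho>0$. Take independent copies $s_1,\dots,s_r,t_1,\dots,t_r$. By two applications of Jensen's inequality, all the pairs $(s_i,t_j)$ lie in $F$ with probability at least $\rho^{r^2}$. The disjointness conditions in (C1) hold almost surely because the laws are atomless. This contradicts (C1). ∎

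*Proof of Proposition 2.8.* Fix one anchor. By (C2), $a(\xi_1)$ has a density. By Sard's theorem, it almost surely belongs to the set $\mathcal A$ of regular values of $a$ in $a(X)$. These values have finite fibres, since $X$ is compact. By the Lusin–Novikov theorem, the fibres are enumerated by countably many Borel maps $\sigma_l:\mathcal A\to X$. Each $\sigma_l$ is injective because $a\circ\sigma_l$ is the identity. Define $\mathcal B$ and maps $\rho_m$ in the same way for $b$.

*Part 1.* Any preimage of $\Theta(\xi_1,\eta_1)$ has the form $(\sigma_l(a(\xi_1)),\rho_m(b(\eta_1)))$. By Lemma A.3, it almost surely equals $(\xi_1,\eta_1)$. This proves the first claim. It implies that, for any random pair $(A,B)$,
$$\Theta(A,B)\overset{\mathcal D}=\Theta(\xi_1,\eta_1)\ \Longrightarrow\ (A,B)\sim\mu\otimes\nu.\tag{4}$$
Indeed, the two laws agree on every compact set of unique preimages, and such sets exhaust $\mu\otimes\nu$. The second claim follows from (4) and Lemma A.1.

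*Part 2.* Apply Lemma A.2 with $\mathcal S=\Theta(X^2)\cap(\mathcal A\times\mathcal B\times\mathbb R)$. Almost surely,
$$v(s,t,\zeta)=w(\sigma_l(\bar a),\rho_m(\bar b))\quad\text{for some }l,m.\tag{5}$$

We claim that $\bar a$ has no atom. If $a_0$ were an atom, then on $\{\bar a=a_0\}$ the value of $v$ would lie in a finite set depending only on $\bar b$. Two entries of $V$ in one column would then be equal with positive probability. Since $H_d$ contains two such edges, we would have $\mathbb P(W_{11}=W_{21})>0$. This contradicts Lemma A.3 with $\alpha=\xi_1$, $\alpha'=\xi_2$ and $\beta=\beta'=\eta_1$. Likewise, $\bar b$ has no atom.

Carry out this construction for both anchors, marked $+$ and $-$. Couple $\bar a^+$ and $\bar a^-$ conditionally independently given $s$, and regard $(s,\bar a^+,\bar a^-)$ as the new row variable $s$. Do the same for $t$. The law of $V$ is unchanged.

Choosing the first pair $(l,m)$ that works in (5) gives measurable representations
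$$v=w(A^+,B^+)=w(A^-,B^-),$$
each adapted to its own anchor. Apply Lemma A.3 to the countably many choices of the four indices. It gives $(A^+,B^+)=(A^-,B^-)$ almost surely. This common pair $(A,B)$ is adapted to both anchors.

Finally, Lemma A.1 applied to $V$ and to $W$ shows that $\Theta(A,B)\overset{\mathcal D}=\Theta(\xi_1,\eta_1)$. We conclude by (4). ∎

## Appendix B. Genericity

We work in countably many charts. On $[0,1]$, each coordinate is treated either as an interior parameter or as a fixed endpoint. A set $Z\subset\mathbb R^D$ has *codimension at least $c$* if it is a countable union of smooth images of open sets of dimension at most $D-c$.

**Lemma B.1.** *Let $n$ distinct points of $X\times X$ depend smoothly on $(\omega,\chi)$ in an open subset of $\mathbb R^e\times\mathbb R^{e'}$. Let $J_w(\omega,\chi)\in\mathbb R^D$ list the Taylor coefficients of $w$ up to order $N$ at these points. Let $Z$ have codimension at least $c>e$. Then the set of $w$ for which*
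$$\{\chi:J_w(\omega,\chi)\in Z\text{ for some }\omega\}\tag{6}$$
*has positive measure (is non-empty, if $e'=0$) is thin, with $k=\max(n,N)$. It is a countable union of closed sets.*

*Proof.* Fix $\chi$, a graphon $w_0$ and a probe with $L$ elements. For each $\omega$, the affine map $\theta\mapsto J_w(\omega,\chi)$ is onto. Locally in $\omega$, we can therefore solve smoothly for $D$ coordinates of $\theta$ in terms of $\omega$, the value of $J_w$ and the other $L-D$ coordinates.

The values of $\theta$ for which a solution exists thus lie in countably many smooth images of dimension at most
$$e+(D-c)+(L-D)<L.$$
They form a null set. Fubini's theorem in $(\theta,\chi)$ gives thinness.

For the last claim, exhaust the parameter domain and $Z$ by compact sets. The set (6) is then compact and upper semicontinuous in $w$. So the condition that its measure be at least $1/l$ is closed, for each $l$. ∎

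We call $\omega$ the *free* parameters and $\chi$ the *fixed* parameters.

*Proof of Proposition 2.9.* Each step applies Lemma B.1, with $n$ and $N$ bounded in terms of $d$.

*(C1).* The $2r^2$ pairs involved are distinct. There are $r^2$ independent equations and at most $4dr<r^2$ free parameters.

*(C2).* Take $d^2+1$ fixed row points and $d$ free column points. The vanishing of the $d^2+1$ determinants has codimension $d^2+1$, against at most $d^2$ free parameters. If (C2) fails, this system has a solution for a set of fixed rows of positive measure.

*(C3).* If (C3) fails for some $y_1,\dots,y_{d+1}$, there are disjoint compact sets $K,K'$ with the following property. A subset of $K$ of positive measure consists of points $x$ having a partner $x'\in K'$ with $w(x,y_j)=w(x',y_j)$ for all $j$.

Take $l=d(d+1)+1$ fixed rows in this subset. Let the columns and the distinct partners be free. The $l(d+1)$ equations are independent, because each contains its own value $w(x_i,y_j)$. There are at most $ld+d(d+1)<l(d+1)$ free parameters.

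*Anchors on a closed manifold.* Choose $(x_1,y_1)$ to maximise $w$. Then choose $y_{i+1}$ to minimise $w(x_i,\cdot)$ and $x_{i+1}$ to maximise $w(\cdot,y_{i+1})$, for $i<d$. Build a second list in the same way from $-w$. It suffices to show that every optimiser is unique and that no row point or column point is repeated.

Each new point brings $d$ free parameters. It also brings $d$ equations, since the gradient in its variable vanishes at the pair where it is selected. These equations involve distinct Taylor coefficients. We show that the first failure gives more equations than parameters.

Suppose first that an optimiser repeats an earlier point. That point brings no parameter, and its gradient equation is new, with two possible exceptions:

- The step repeats $y_1$ as $y_2$ within one list. Then $w(x_1,\cdot)$ is constant, contrary to the uniqueness of $(x_1,y_1)$.
- The second list starts at two earlier points. At least one of its two gradient equations is new, unless this pair is the start of the first list. In that case $w$ is constant, contrary to uniqueness again.

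Otherwise, there are two optimisers made of new points. Each brings as many equations as parameters, and the equality of their values is one more equation.

*Extrema on the square.* At two distinct maximisers, each interior coordinate brings one parameter and one vanishing derivative. Equality of the two values is one more equation. Minimisers are treated in the same way. ∎

For Appendix C we need four more properties. Write $w_x,w_y$ for the partial derivatives, and set
$$b=w(1,\cdot),\qquad \ell=w_x(1,\cdot).$$

**Lemma B.2.** *Almost every smooth graphon on $[0,1]^2$ satisfies the following, as do its reflections and their transposes.*

**(S1)** *If $x^+=x^-$, this point is an endpoint and $w_x(x^+,y^+)\ne0$.*

**(S2)** *The map $(b,\ell)$ is injective on a set of full measure.*

**(S3)** *For almost every $(x,y)$ and every $\tilde y\ne y$ with $b(\tilde y)=b(y)$,*
$$w_x(x,y)\,w_y(x,\tilde y)\,b'(y)\ne w_x(x,\tilde y)\,w_y(x,y)\,b'(\tilde y).$$

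**(S4)** *Let $y_1(\beta),\dots,y_m(\beta)\in(0,1)$ be distinct smooth local inverses of $b$ near $\beta_0$. Put $u_j(x,\beta)=w(x,y_j(\beta))$, and let $0<x_0<1$. If smooth functions $C_j,e_0,e_1$ satisfy*
$$\sum_jC_j(u_j(x,\beta))=e_0(\beta)+x\,e_1(\beta)\tag{7}$$
*near $(x_0,\beta_0)$, then $C_j'(u_j(x_0,\beta_0))=0$ for all $j$.*

*Proof.* In (S1), each interior coordinate of an extremum brings one parameter and one equation. An interior row shared by the two extrema brings a second equation. A vanishing $w_x$ at an endpoint row also brings an extra equation.

For (S2) and (S3), let $\tilde y$ be free and the other points fixed. A failure gives two independent equations, one of which is $b(\tilde y)=b(y)$, for at most one free parameter.

For (S4), fix $m$ and suppose that $C_1'(u_1(x_0,\beta_0))\ne0$. Write $y_j^0=y_j(\beta_0)$. Near $(x_0,y_1^0)$, equation (7) gives
$$w(x,y)=C_1^{-1}\Big(e_0(b(y))+x\,e_1(b(y))-\sum_{j\ge2}C_j\big(w(x,y_j(b(y)))\big)\Big).$$
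Consider the $N(N+3)/2$ Taylor coefficients of $w$ of orders $1$ to $N$ at $(x_0,y^0_1)$. They are smooth functions of:

- the coefficients of $w$, up to order $N$, at the points $(1,y_j^0)$ for $j\ge1$ and $(x_0,y^0_j)$ for $j\ge2$;
- $x_0$ and the coefficients of $C_1,\dots,C_m,e_0,e_1$ up to order $N$.

This condition has codimension at least $N(N+3)/2-(m+2)(N+1)-1$. For large $N$, this exceeds the number $m+1$ of free parameters. Lemma B.1 gives one thin set for each $m$. ∎

## Appendix C. Anchors in the same row

We prove Proposition 2.10. The two anchors now give the same column coordinate $b$. We obtain a second coordinate, $\ell$, by expanding the quadruplet law to first order near the maximum.

By (S1) and a reflection, assume that $x^+=1$ and $\ell(y^+)>0$. Let $M=\max w$, and let $a,b,\Theta$ refer to the anchor $(1,y^+)$. We have
$$V_{ij}=w(A_i,B_{ij}),\qquad A_i=A(s_i),\qquad b(B_{ij})=\bar b(t_j),$$
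and $(A,B)$ is uniform on the square. Put
$$\tau=1-A_1,\qquad E_\varepsilon=\{V_{11}>M-\varepsilon\},\qquad Z_\varepsilon=\mathbb E[\tau\mathbf 1_{E_\varepsilon}]>0.$$
The numbers $\mathbb P(E_\varepsilon)$ and $Z_\varepsilon$ are the same as for $W$. Define
$$\ell_\varepsilon(t)=Z_\varepsilon^{-1}\,\mathbb E[\tau\mathbf 1_{E_\varepsilon}\ell(B_{12})\mid t_2=t].$$
These functions are uniformly bounded. Let $\bar\ell$ be a weak limit point in $L^2$ as $\varepsilon\to0$. We shall prove that $\ell(B)=\bar\ell(t)$ almost surely. By (S2), this gives the proposition.

**Step 1: the norm of $\bar\ell$.** We show that
$$\mathbb E[\bar\ell(t)^2]\le\mathbb E[\ell(B)^2].\tag{8}$$

For $c>0$, let $F_\varepsilon(c)=\{M-\bar b(t_1)+c\tau<\varepsilon\}$. On this event, as on $E_\varepsilon$, we have $\tau\to0$ and $B_{11}\to y^+$ uniformly. Moreover,
$$V_{11}=\bar b(t_1)-\tau\ell(B_{11})+O(\tau^2).$$
Hence, for $0<c_-<\ell(y^+)<c_+$ and small $\varepsilon$,
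$$F_\varepsilon(c_+)\subset E_\varepsilon\subset F_\varepsilon(c_-).$$
Since $\tau$ is uniform and independent of $t_1$, for $\varepsilon<c$ we have
$$\mathbb E[\tau\mathbf 1_{F_\varepsilon(c)}]=\frac{\mathbb E[(\varepsilon-M+\bar b(t))_+^2]}{2c^2}.$$
Also, $B_{12}$ is uniform and independent of $(A_1,t_1)$. Jensen's inequality then gives
$$\mathbb E[\ell_\varepsilon(t)^2]\le Z_\varepsilon^{-1}\,\mathbb E[\tau\mathbf 1_{F_\varepsilon(c_-)}\ell(B_{12})^2]\le(c_+/c_-)^2\,\mathbb E[\ell(B)^2].$$
Letting $\varepsilon\to0$ and then $c_\pm\to\ell(y^+)$ proves (8).

**Step 2: a local equation.** Define
$$\Delta(x,y)=\mathbb E[\bar\ell(t)\mid A=x,B=y]-\ell(y).$$
Let $\Omega$ be the set of interior points that are unique preimages under $\Theta$ and satisfy $b'(y)w_x(x,y)\ne0$. It has full measure by Proposition 2.8(1) and (C2). We show that near each $z_0=(x_0,y_0)\in\Omega$ there is a bounded measurable function $c$ such that
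$$\Delta(x,y)=c(w(x,y))\,|b'(y)|\,w_x(x,y)\quad\text{almost everywhere.}\tag{9}$$

The map $\Psi(x,y)=(b(y),w(x,y))$ is a diffeomorphism on an open neighbourhood $O$ of $z_0$. On the compact set $\Psi^{-1}(\Psi(z_0))\setminus O$, the value $a(x)$ differs from $a(x_0)$. So there are $\delta>0$ and a small open rectangle $R\subset\Psi(O)$ around $\Psi(z_0)$ such that, for $(x,y)\in\Psi^{-1}(R)$,
$$|a(x)-a(x_0)|<\delta\ \text{ if }(x,y)\in O,\qquad |a(x)-a(x_0)|>3\delta\ \text{ otherwise.}$$

For $g\in C_c^\infty(R)$, consider the function of the quadruplet
$$h_\varepsilon=\mathbf 1_{E_\varepsilon}\,\mathbf 1\{|V_{21}-a(x_0)|<2\delta\}\,g(V_{12},V_{22}).$$
On $E_\varepsilon$, Lemma A.1 gives $V_{21}=a(A_2)+o(1)$. Since $b(B_{12})=b(B_{22})$, we also have
$$V_{12}=b(B_{22})-\tau\ell(B_{12})+O(\tau^2).$$
For small $\varepsilon$, it follows that
$$h_\varepsilon=\mathbf 1_{E_\varepsilon}\mathbf 1_O(A_2,B_{22})\,g(V_{12},V_{22}).$$
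Put $G=\mathbf 1_O\cdot(\partial_1g)\circ\Psi$. Expanding $g$ and conditioning on $t_2$ gives
$$\mathbb E[h_\varepsilon]=\mathbb P(E_\varepsilon)\int_Og\circ\Psi-Z_\varepsilon\,\mathbb E[\ell_\varepsilon(t)G(A,B)]+o(Z_\varepsilon).$$

For $W$, the same expansion holds with $\int\ell(y)G(x,y)\,dx\,dy$ in place of the last expectation. The two quadruplet laws agree. Dividing by $Z_\varepsilon$ and passing to the limit therefore gives $\int\Delta G=0$.

In the coordinates $(\beta,u)=\Psi(x,y)$, this reads
$$\int_R\frac{\Delta}{|b'w_x|}\,\partial_\beta g\;d\beta\,du=0\qquad\text{for all }g\in C_c^\infty(R).$$
So $\Delta/|b'w_x|$ depends only on $u$. This is (9), since $w_x$ has constant sign near $z_0$.

**Step 3: $\Delta$ vanishes.** The variable $A$ is independent of $t$, and it is independent of $B$. Since $b(B)=\bar b(t)$, it follows that
$$\mathbb E[\Delta(A,B)\mid A,b(B)]=\mathbb E[\bar\ell(t)\mid\bar b(t)]-\mathbb E[\ell(B)\mid b(B)],$$
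which does not depend on $A$.

Almost every $\beta$ in the range of $b$ is a regular value different from $b(0)$ and $b(1)$. Near such a value, the preimages are smooth functions $y_1(\beta),\dots,y_m(\beta)$. Their conditional probabilities are proportional to $1/|b'(y_j(\beta))|$. Thus $\sum_j\Delta(x,y_j)/|b'(y_j)|$ depends only on $\beta$.

For almost every $(x_0,\beta_0)$, all the points $(x_0,y_j(\beta_0))$ lie in $\Omega$ and satisfy (S3). Near such a pair, put $u_j(x,\beta)=w(x,y_j(\beta))$. By (9), there are bounded measurable functions $c_j,e_1$ with
$$\sum_jc_j(u_j)\,\partial_xu_j=e_1(\beta)\quad\text{almost everywhere.}\tag{10}$$
The differentials $d\beta,du_1,\dots,du_m$ are pairwise linearly independent there, by (S3) and because $w_x\neq0$.

We use a standard fact on wave front sets. If $u$ is smooth with $du\ne0$, the wave front set of $c\circ u$ contains only multiples of $du$ (Hörmander, 1990, Theorem 8.2.4). Multiplying by a smooth function does not enlarge it.

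Each term of (10) is a signed sum of the other terms, whose wave front sets lie in different directions. Its wave front set is therefore empty, so it is smooth. Hence $c_j$ and $e_1$ are locally smooth, after modification on null sets.

Integrating (10) in $x$ gives (7), with $C_j'=c_j$. By (S4), every $c_j(u_j)$ vanishes near $(x_0,\beta_0)$. Since $b'\ne0$ almost everywhere, we conclude that $\Delta=0$ almost everywhere.

**Step 4: conclusion.** Step 3 gives $\mathbb E[\bar\ell(t)\ell(B)]=\mathbb E[\ell(B)^2]$. By (8),
$$\mathbb E[(\bar\ell(t)-\ell(B))^2]=\mathbb E[\bar\ell(t)^2]-\mathbb E[\ell(B)^2]\le0.$$
So $\ell(B)=\bar\ell(t)$ almost surely. ∎

## Appendix D. Dimension of a space of image measures

**Lemma D.1.** *Let $\Phi:\mathbb R^D\to\mathbb R^e$ have 1-periodic trigonometric polynomials as coordinates. Let $F$ range over the trigonometric polynomials of degree at most $n$ in each variable. The images under $\Phi$ of the measures $F(z)\mathbf 1_{[0,1]^D}(z)\,dz$ span a space of dimension $O(n^e)$.*

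*Proof.* Let $L\ge1$ bound the degrees of $\Phi$. Let $\mathcal T_k$ be the space of distributions on $\mathbb R$ spanned by $\exp(2\pi i lz)\mathbf 1_{[0,1]}(z)$ for $|l|\le k$, and by $\delta_0^{(l)},\delta_1^{(l)}$ for $0\le l\le k$. Its dimension is $O(k)$. Differentiation maps it into $\mathcal T_{k+1}$. Multiplication by a trigonometric polynomial of degree at most $L$ maps it into $\mathcal T_{k+L}$.

For $T\in\mathcal T_{Ln}^{\otimes D}$ and a multi-index $\gamma$ with $|\gamma|\le n$, define a compactly supported distribution in the variables $(z,u)\in\mathbb R^D\times\mathbb R^e$ by
$$[T,\gamma](g)=\big\langle T,\ z\mapsto(\partial_u^\gamma g)(z,\Phi(z))\big\rangle.$$
Let $\Gamma_n$ be the span of these distributions. The spaces $\Gamma_n$ increase with $n$, and $\dim\Gamma_n=O(n^{D+e})$. With $1_l$ the $l$-th unit multi-index, the chain rule gives
$$\partial_{z_i}[T,\gamma]=[\partial_iT,\gamma]+\sum_l[(\partial_i\Phi_l)T,\gamma+1_l].$$
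Hence $\partial_{z_i}\Gamma_n\subset\Gamma_{n+1}$.

Let $\Gamma_n'$ be the image of $\Gamma_n$ under integration in $z_1$. The kernel of this integration contains $\partial_{z_1}\Gamma_{n-1}$, and $\partial_{z_1}$ is injective on compactly supported distributions. Therefore
$$\dim\Gamma'_n\le\dim\Gamma_n-\dim\Gamma_{n-1}.$$
The spaces $\Gamma'_n$ increase, so summing from $n+1$ to $2n$ gives $n\dim\Gamma_n'\le\dim\Gamma_{2n}$. Thus $\dim\Gamma'_n=O(n^{D+e-1})$.

The spaces $\Gamma_n'$ again consist of compactly supported distributions, and $\partial_{z_i}\Gamma_n'\subset\Gamma_{n+1}'$ for $i\ge2$. Repeating the argument for $z_2,\dots,z_D$ leaves a space of dimension $O(n^e)$. It contains the integral in $z$ of $[F\mathbf 1_{[0,1]^D},0]$, which is the required image measure. ∎
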